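# How to Elect a Leader in Constant Expected Time in Asynchronous Message Passing

Claude

*Autonomous unpublished manuscript*

## Abstract

In leader election (test-and-set), each participant returns *win* or *lose*, and there is a single winner. Consider $n$ processors that communicate by asynchronous messages, against a strong adaptive adversary that may crash fewer than $n/2$ of them. Alistarh, Gelashvili and Vladu showed that $k$ participants can elect a leader in expected $O(\log^* k)$ time, and asked for the true time complexity.

We show that it is constant. Our algorithm is linearizable and has $O(1)$ expected running time with an exponential tail. It sends $O(kn)$ messages in expectation, which is optimal. If identifiers come from a range of polynomial size, then for every fixed $\varepsilon>0$ it can be made to send $O(kn^{1+\varepsilon})$ bits in expectation. As an application, we solve tight renaming in the same model with expected $O(\log n)$ time and $O(n^2)$ messages. The previous message-optimal algorithm takes $O(\log^2 n)$ time.

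## 1 Introduction

*Leader election*, or *test-and-set* [AGTV92], is a basic way of breaking symmetry among processors that may fail. Every participant must learn whether it has won, but a loser need not learn who did. The task has no deterministic wait-free solution from registers [Her91], and asynchronous solutions typically rely on randomization.

We study it in the *asynchronous message-passing* model. There are $n$ fully connected processors, of which an unknown number $k$ participate, while the others only answer requests. A *strong adaptive adversary* sees all states and all past coin flips, schedules every step and message, and crashes fewer than $n/2$ processors.

For two decades the fastest solution against this adversary was the $O(\log n)$-time tournament of Afek et al. [AGTV92]. Alistarh, Gelashvili and Vladu [AGV15] reduced the expected time to $O(\log^* k)$, using an optimal $O(kn)$ messages. They left open the tight time bound, and also asked about bit complexity. To our knowledge, their time bound has not been improved.

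**Contribution.** We give a linearizable algorithm for this model with expected $O(1)$ time and $O(kn)$ messages (Theorem 3.7). The time bound holds for the slowest participant: the probability that anyone needs more than $j$ round trips is $O(e^{-\Omega(j)})$. The algorithm uses no cryptography or shared randomness. With identifiers from a polynomial range, it can be tuned to send $O(kn^{1+\varepsilon})$ bits in expectation, for any fixed $\varepsilon>0$. The constants then depend on $\varepsilon$ and on the degree of the polynomial.

**Techniques.** We start from the *PoisonPill* rule of [AGV15]. Each participant flips a biased coin. It survives if it flips 1. If it flips 0, it survives only after verifying that everyone it has heard of also flipped 0. Delaying a participant therefore does not hide its coin in any useful way, since an unreported coin has the same effect as a 1.

The difficulty is choosing the biases. They should sum to a constant, but nobody knows $k$. In [AGV15], a processor that sees $\ell>1$ participants uses bias $(\log \ell)/\ell$. If participants arrive one by one, the biases sum to $\Theta(\log^2 k)$, and iterating this reduction gives $\log^* k$ rounds.

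Our first idea is to avoid estimating $k$ altogether. Each of the $n$ processors has one *ticket*, which it gives to the first participant that asks. A participant's bias is proportional to the number of tickets it knows it holds, so the total bias is bounded under every schedule. Two further round trips ensure that all participants know about a common set of more than $n/2$ tickets. This set is fixed *before any coin is flipped*, and a participant that flips 0 survives only if all its holders report 0. We show that, with constant probability, one such round leaves at most one survivor.

Our second idea shortens the messages. We arrange the identifiers in a tree of constant depth, hand out tickets separately at each node, and multiply the shares along each path. A message then describes the children of only one node.

**Renaming.** In *tight renaming*, processors must acquire distinct names from $\{1,\dots,n\}$. The algorithm of [AGV15] repeatedly competes for a random name that appears free, and takes $O(\log^2 n)$ time and $O(n^2)$ messages. An obstacle is that most apparently free names may already have been picked by delayed processors. We keep a shrinking suffix of the namespace in reserve. While more than logarithmically many names remain, this keeps a constant fraction of a processor's choices untouched, with high probability. Together with the new election, it gives expected $O(\log n)$ time and $O(n^2)$ messages (Theorem 4.4).

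**Optimality.** It is shown in [AGV15, Section 5] that any algorithm for leader election or renaming by $k$ participants, which tolerates $t<n/2$ crashes and terminates with probability at least $\alpha$, has worst-case expected message complexity $\Omega(\alpha kn)$. Hence our election is optimal in both time and messages, and our renaming is message-optimal for $n$ participants. Our upper bounds do not use this result.

**Related Work.** Elimination in sifting rounds is due to Alistarh and Aspnes [AA11], who obtained $O(\log\log n)$ steps in shared memory against an oblivious adversary. Giakkoupis and Woelfel [GW12] improved this to $O(\log^* k)$. Anceaume et al. [ACMS15] gave a message-passing test-and-set whose step bound grows with the contention. For registers, there are nearly logarithmic lower bounds under bounded contention [AEF25]. Alistarh and Ellen [AE26] recently achieved constant *solo* step complexity with an obstruction-free algorithm, which need not terminate under contention.

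For renaming, the shared-memory algorithm of [AACGG14] can be simulated in $O(\log n)$ time, but with $\Theta(n^2\log n)$ messages (see [AGV15]). We obtain its time bound together with the message bound of [AGV15].

Several of our ingredients are borrowed. The survival rule, the argument that the last reporter survives, and the outer renaming loop come from [AGV15]. Quorum communication comes from [ABD95], and the doorway from [AGTV92]. Granting one vote to the first requester is familiar from majority protocols such as Raft [OO14]. Common cores appear in shared coins [CR93, AW04], in the latter together with coins of bias $1/n$. Our test for being alone is a quorum version of the handshakes in [Lam87, AE26]. The new step is to use a common core of first-come votes to set the biases.

## 2 Definitions and Notation

**System Model.** We use the model of [AGV15]. Processors know $n$, have distinct identifiers, and are connected pairwise by asynchronous channels. At most $\lceil n/2\rceil-1$ of them crash, and the messages of faulty processors may be lost. A non-faulty processor answers requests even if it does not participate or has already returned. An execution is a sequence of events, a *moment* is a position in this sequence, and a *history* is a finite prefix.

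**The Communicate Primitive.** In a *call* [ABD95], a processor sends a request to all $n$ processors and waits for $\lfloor n/2\rfloor+1$ replies. Messages are tagged so that replies can be matched to calls. Each processor keeps a copy of every variable and handles requests one at a time. There are three kinds of call.

- $\mathsf{propagate}(X,v)$. Here $X$ is a vector of non-negative integers, initially zero. The recipient replaces its copy by the coordinatewise maximum of that copy and $v$. Sets are treated as 0/1 vectors.
- $\mathsf{collect}(X)$. The recipient replies with its copy. The call returns the coordinatewise maximum of the replies.
- $\mathsf{claim}(Y,v)$. Here $Y$ is a write-once cell, initially empty. The recipient stores $v$ if its copy is empty, and then replies with the content of its copy. The call returns the list of replies.

For a list $R$, the vector $\operatorname{hist}(R)$ counts the occurrences of each value. We write $\operatorname{supp}H$ for the set of nonzero coordinates of $H$. Vectors are compared coordinatewise. The next claim follows from the definitions and the fact that any two majorities intersect.

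**Claim 2.1.**

1. *If $\mathsf{propagate}(X,v)$ completes before $\mathsf{collect}(X)$ begins, the result of the collect is at least $v$.*
2. *Each nonzero coordinate of the result of $\mathsf{collect}(X)$ equals that coordinate of $v$, for some $\mathsf{propagate}(X,v)$ that has already begun.*
3. *The lists returned by two claims on the same cell have a value in common.*

**Adversary.** The adversary decides who participates and when, and controls steps, deliveries and crashes. Its decisions may depend on the entire history, including all coins flipped so far.

**Complexity Measures.** Message and bit complexity are the expected totals under the worst adversary. For time, the adversary fixes bounds $t_1$ on message delay and $t_2$ on the interval between steps, unknown to the algorithm. The time complexity is $O(T)$ if the longest operation of a non-faulty participant has expected duration $O(T(t_1+t_2))$.

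A call costs at most $2n$ messages, and a non-faulty processor completes it in time $O(t_1+t_2)$. To bound time, it is therefore enough to bound the expectation of the largest number of calls made by a participant.

**Problem Statements.** In both problems, every non-faulty participant must return with probability 1. In *leader election* the outputs are WIN and LOSE, and every execution must be *linearizable*. This means that the completed operations, with some of the pending ones, can be ordered so that the first wins, the rest lose, and non-overlapping operations keep their order. In *tight renaming*, the outputs are distinct elements of $\{1,\dots,n\}$.

## 3 The Leader Election Algorithm

We first describe a constant number of calls that leave at most one survivor with constant probability, and never eliminate everyone. We then shorten the messages and assemble the election.

### 3.1 The Ticket Technique

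The procedure appears in Figure 1. Each processor calls it at most once. A processor's copy of *Owner* records who holds its ticket.

```
procedure TicketPill(p)
1   R ← claim(Owner, p)                    // ask for tickets
2   propagate(Count, hist(R))              // publish the holders seen
3   H_p ← collect(Count)
4   coin ← 1 with probability H_p(p)/(2n), otherwise 0
5   if coin = 1 then return SURVIVE
6   propagate(Low, {p})                    // report the 0
7   L ← collect(Low)
8   if supp H_p ⊆ L then return SURVIVE else return DIE
```
*Figure 1: The ticket technique.*

**Claim 3.1.** *If there is at least one caller and all callers return, then some caller survives.*

*Proof.* We may assume that all callers flip 0. Let $p$ be the last to complete line 6. By Claim 2.1(1), its set $L$ contains every caller. Only callers hold tickets, so $\operatorname{supp}H_p\subseteq L$, and $p$ survives. ∎

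Let $N(q)$ be the number of processors whose copy of *Owner* is ever set to $q$. Let $C$ be the histogram in the first call on line 2 to complete. We call $C$ the *core*. It is determined before the first coin flip.

**Claim 3.2.** *We have $\sum_q C(q)>n/2$ and $\sum_q N(q)\le n$. Every $p$ that completes line 3 has $C\le H_p\le N$.*

*Proof.* The core counts the replies of a majority, and each of the $n$ cells is written at most once. This gives the two sums. Every propagated histogram is at most $N$, so $H_p\le N$ by Claim 2.1(2). Processor $p$ completes line 2 before it begins line 3, so the call that propagates $C$ is complete by then. Claim 2.1(1) gives $H_p\ge C$. ∎

The adversary can still choose the order of the flips, and can influence later biases after seeing earlier outcomes. The next lemma handles this.

**Lemma 3.3.** *Let $0<\gamma\le 1/2$. Suppose at most $n$ coins are flipped in sequence. The history before each flip determines its bias (its probability of being 1) and whether it is* marked*. Suppose the biases sum to at most $\gamma$ in every execution. Then, with probability at least $3\gamma^2/8$, neither of the following occurs.*

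- *$B_1$: at least two coins are 1.*
- *$B_2$: the marked coins have total bias at least $\gamma^2$, and all of them are 0.*

*Proof.* Pad the sequence to length $n$ with unmarked coins of bias 0. Let $X_i$ and $\pi_i$ be the outcome and bias of coin $i$, and let $s_i=\pi_1+\dots+\pi_i$. Conditioning on the history before coin $j$ gives $\mathbb E[X_iX_j]=\mathbb E[X_i\pi_j]$ for $i<j$. Also, $s_i$ is determined before coin $i$ is flipped. Hence

$$\Pr[B_1]\le \mathbb E\sum_i X_i\sum_{j>i}\pi_j\le \mathbb E\sum_i X_i(\gamma-s_i)=\mathbb E\sum_i\pi_i(\gamma-s_i)\le\int_0^\gamma(\gamma-s)\,ds=\frac{\gamma^2}{2}.$$

Let $M_j$ be the product of $(1-X_i)e^{\pi_i}$ over the marked coins $i\le j$. Since $(1-\pi)e^{\pi}\le1$, this is a non-negative supermartingale with $M_0=1$. On $B_2$ we have $M_n\ge e^{\gamma^2}$. By Markov's inequality,

$$\Pr[B_2]\le e^{-\gamma^2}\le 1-\gamma^2+\gamma^4/2 .$$

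The two bounds sum to at most $1-3\gamma^2/8$. ∎

**Lemma 3.4.** *Against any adversary, with probability at least $3/32$, at most one caller of TicketPill ever survives.*

*Proof.* By Claim 3.2, the biases sum to at most $\sum_p N(p)/(2n)\le1/2$. Mark the coin of $q$ if $C(q)>0$, and apply Lemma 3.3 with $\gamma=1/2$.

Suppose that some $p$ flips 0 and survives. Then $\operatorname{supp}C\subseteq\operatorname{supp}H_p\subseteq L$, so every $q\in\operatorname{supp}C$ has begun line 6 and has therefore flipped 0. These coins have total bias at least $\sum_qC(q)/(2n)>1/4$, so $B_2$ occurs.

Thus, outside $B_2$ every survivor has flipped 1, and outside $B_1$ there is at most one such caller. ∎

### 3.2 Hierarchical Tickets

A histogram in Figure 1 can have $n$ nonzero entries. To shorten it, fix a constant $d\ge1$ and write identifiers as strings of length $d$ over an alphabet $\Sigma$. The strings of length at most $d$ form a tree whose root is the empty string. Every inner node $v$ has its own three variables. For $d=1$, Figure 2 is the same procedure as Figure 1.

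```
procedure TreePill(p = p_1 … p_d)          // v_j denotes p_1 … p_{j−1}
1   for j = 1, …, d, with v = v_j:
2       R ← claim(Owner_v, p_j)
3       propagate(Count_v, hist(R))
4       H_{p,v} ← collect(Count_v)
5   w_p ← product over j = 1, …, d of H_{p,v_j}(p_j)/n
6   coin ← 1 with probability w_p/2^d, otherwise 0
7   if coin = 1 then return SURVIVE
8   for j = d, …, 1, with v = v_j:
9       propagate(Low_v, {p_j})
10      L ← collect(Low_v)
11      if supp H_{p,v} is not contained in L then return DIE
12  return SURVIVE
```
*Figure 2: Hierarchical tickets.*

A caller *clears* its own leaf when it flips 0. It clears an inner node $v$ when it passes line 11 at $v$ without dying. A caller that flips 0 survives exactly when it clears the root. A letter $b$ is propagated to $\mathit{Low}_v$ only by callers that have cleared the child $vb$.

**Claim 3.5.** *If there is at least one caller of TreePill and all callers return, then some caller survives.*

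*Proof.* Assume that all callers flip 0. We show, from the leaves upward, that every prefix of a caller's identifier is cleared by someone. This holds for leaves.

Let $v$ be an inner prefix, and let $B$ be the set of letters $b$ for which $vb$ is a prefix of a caller's identifier. By induction, each $b\in B$ is propagated to $\mathit{Low}_v$. The last caller $p$ to complete a propagate on $\mathit{Low}_v$ then collects $L\supseteq B\supseteq\operatorname{supp}H_{p,v}$, and clears $v$. In particular, the root is cleared. ∎

**Lemma 3.6.** *Against any adversary, with probability at least $\rho=\frac38\,4^{-d}$, at most one caller of TreePill ever survives.*

*Proof.* Define $N_v$ and $C_v$ at each inner node as in Section 3.1. The vector $C_v$ is defined once some propagate on $\mathit{Count}_v$ completes. The proof of Claim 3.2 gives

$$C_v\le H_{p,v}\le N_v,\qquad \sum_bC_v(b)>n/2,\qquad\sum_bN_v(b)\le n .$$

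The weight $w_p$ is at most the product of the ratios $N_v(b)/n$ along the path to $p$. Summing level by level, these products total at most 1 over all leaves. Callers have distinct leaves, so the biases sum to at most $\gamma=2^{-d}$.

Call the root a *core node*. Call $vb$ a core node if $v$ is one, $C_v$ is defined, and $C_v(b)>0$. Mark the coins of the core leaves. When $p$ flips, $C_v$ is already defined for all proper prefixes $v$ of $p$, so the history determines whether its coin is marked. Lemma 3.3 therefore applies.

Suppose that a caller flips 0 and survives, so that the root is cleared. If some $p$ clears an inner node $v$, then $C_v$ is defined and $\operatorname{supp}C_v\subseteq \operatorname{supp}H_{p,v}\subseteq L$. Hence every child $vb$ with $C_v(b)>0$ has been cleared. By downward induction, every core node is cleared. In particular, $C_v$ is defined at every inner core node, and every core leaf is a caller that flipped 0.

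For a core node $u$, let $\mu(u)$ be the product of the ratios $C_v(b)/n$ along its path. The root has $\mu=1$, and the values at the core children of an inner core node $v$ sum to more than $\mu(v)/2$. The values at the core leaves thus sum to more than $2^{-d}$. Since $w_q\ge\mu(q)$ for each core leaf $q$, the marked coins have total bias at least $\gamma^2$, and $B_2$ occurs.

As before, outside $B_1\cup B_2$ there is at most one survivor. ∎

### 3.3 Final construction

Participants first pass a doorway, which turns away anyone who starts after another participant has returned. They then proceed in rounds. Each round begins with a two-call test in which a participant that is alone wins. It ends with a fresh instance of TreePill, whose survivors enter the next round.

Rounds may overlap, but the test ensures that no coin of a round is flipped until two participants have entered it. We can therefore apply Lemma 3.6 conditionally, one round after another. Appendix A.1 gives the pseudocode and the proof of the following theorem.

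**Theorem 3.7.** *Consider asynchronous message passing with fewer than $n/2$ crashes and a strong adaptive adversary. For every fixed $d\ge1$, LeaderElect is linearizable, and all non-faulty participants return with probability 1. Moreover:*

1. *The probability that some participant makes more than $j$ calls is $O(e^{-\Omega(j)})$, uniformly in $n$ and in the number of participants. The time complexity is $O(1)$.*
2. *With at most $k$ participants, the message complexity is $O(kn)$.*
3. *If identifiers lie in $\{0,\dots,n^c-1\}$ and $d>c/\varepsilon$, for constants $c,\varepsilon>0$, the bit complexity is $O(kn^{1+\varepsilon})$.*

*For parts 1 and 2 one may take $d=1$, with arbitrary distinct identifiers and absolute constants.*

## 4 The Renaming Algorithm

Each name has its own instance of LeaderElect, with $d=1$. The loop in Figure 3 follows [AGV15], except for line 4. There, a processor that sees $m$ free names excludes the last $\lfloor m/2\rfloor$ names of the namespace. We assume $n\ge2$.

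```
procedure getName(p)
1   repeat forever:
2       T ← collect(Taken)
3       propagate(Taken, T)
4       m ← n − |T|;   W ← {1, …, n − ⌊m/2⌋} \ T
5       u ← a uniformly random element of W         // a "pick"
6       outcome ← LeaderElect_u(p)
7       propagate(Taken, {u})
8       if outcome = WIN then return u
```
*Figure 3: Renaming with a reserve.*

A name is *closed* once some operation on its election has returned. Only closed names are ever propagated. A name is *retired* once it belongs to the argument of a completed propagate on *Taken*, and is *live* until then. The *level* is the number of live names, which never increases.

**Lemma 4.1.** *If $c$ names are closed at some moment, at most $n-c$ processors execute any of lines 2–5 afterwards. The set $W$ is never empty, and no processor picks a name twice. Returned names are distinct, and all non-faulty participants return with probability 1.*

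*Proof.* By Lemma A.2, each closed name has a participant that invoked its election before it closed and never loses it. This processor never executes lines 2–5 again, so different names give different processors. This proves the first statement.

Apply the same argument to the history in which a processor reaches line 4. It has lost all its earlier elections, so at most $n-1$ names are closed. Hence $m\ge1$ and $|W|\ge\lceil m/2\rceil\ge1$.

By line 7 and Claim 2.1(1), a processor's earlier picks belong to all its later sets $T$. It therefore starts at most $n$ iterations. Termination and distinctness now follow from Theorem 3.7. ∎

**Claim 4.2.** *Suppose that an iteration starts when the set of live names is $A$, with $|A|=x$, and makes its pick at level $a$. Then:*

1. *$W\subseteq A$, $a\ge1$, and $a/2\le|W|\le x$;*
2. *every name in $W$ is at most $n-\lfloor a/2\rfloor$;*
3. *$W$ contains every name up to $n-\lfloor x/2\rfloor$ that nobody has yet picked.*

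*Proof.* The set $T$ contains all names retired before the iteration starts, and all its names are retired once line 3 completes. Hence $W\subseteq A$ and $a\le m\le x$. At most $n-1$ names are closed at the pick, so $a\ge1$. The rest follows from line 4, since every name in $T$ has been picked. ∎

For real $x\ge1$, let $P(x)$ be the number of picks made at levels in $(7x/8,\,x]$.

**Lemma 4.3.** *For all $z\ge12x$, we have $\Pr[P(x)\ge z]\le e^{-z/4}$.*

*Proof.* We may round $z$ up to an integer. If the level never reaches $x$ or below, then $P(x)=0$. Otherwise, condition on the history up to the first moment when it does, and let $A_0$ be the set of live names then. By Lemma 4.1, at most $x$ processors pick afterwards.

From the picks counted by $P(x)$, discard the first and last of each processor. This removes at most $2x$ picks. Every remaining pick belongs to an iteration that starts after $A_0$ is fixed and completes line 7 while the level exceeds $7x/8$. Its name is thus in $A_0$, and is retired while the level exceeds $7x/8$. So all remaining picks lie in one set $S\subseteq A_0$ with $|S|<x/8$.

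Now fix such a set $S$ in advance. Each counted pick has $|W|>7x/16$, so it lands in $S$ with conditional probability at most $2/7$. The probability that there are at least $z$ counted picks, and that at least $z-2x$ of the first $z$ land in $S$, is at most $2^z(2/7)^{z-2x}$. There are at most $2^x$ sets $S$, so

$$\Pr[P(x)\ge z]\le(4/7)^z(49/2)^x\le e^{-0.55z+3.2x}\le e^{-z/4}. \qquad ∎$$

**Theorem 4.4.** *With fewer than $n/2$ crashes and a strong adaptive adversary, getName solves tight renaming with message complexity $O(n^2)$ and time complexity $O(\log n)$.*

*Proof.* Correctness is Lemma 4.1. Lemma 4.3 gives $\mathbb E[P(x)]=O(x)$. Summing over the values $x=n(7/8)^i\ge1$ shows that the expected number of picks is $O(n)$. At most $n$ iterations start without reaching a pick.

By Corollary A.5, each iteration makes $O(1)$ calls in expectation, conditioned on the history at its start. The expected number of calls is therefore $O(n)$, which gives the message bound. The time bound is proved in Appendix A.2. ∎

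## 5 Discussion and Future Work

With a correct majority, asynchronous leader election against a strong adversary costs, in expected time and messages, no more than a constant number of quorum round trips per participant. The only operation we add to those of [AGV15] is *claim*, in which a processor remembers which request reached it first. This is a local action in message passing, but it is not a register operation. Our theorem therefore gives no bound for read/write shared memory.

It would be interesting to know whether constant time is possible from unit-cost snapshots alone, or with messages of polylogarithmic length. We also do not know whether tight renaming can be solved in sublogarithmic time in this model.

## A Deferred Proofs

### A.1 Leader Election Construction and Analysis

Figure 4 gives the algorithm. Different rounds use disjoint variables.

```
procedure LeaderElect(p)
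1   late ← collect(Door)
2   propagate(Door, 1)
3   if late = 1 then return LOSE
4   for r = 1, 2, …:
5       R ← claim(First_r, p)
6       if every entry of R is p then      // p is a candidate of round r
7           if every entry of claim(Gate_r, shut) is shut then return WIN
8       else
9           if some entry of claim(Gate_r, open) is shut then return LOSE
10      if TreePill_r(p) = DIE then return LOSE
```
*Figure 4: The leader election algorithm.*

A participant is *admitted* if it obtains $\mathit{late}=0$. Everyone completes line 2 before returning. By Claim 2.1(1), every admitted participant therefore starts before the first return.

**Lemma A.1.** *At most one participant returns WIN.*

*Proof.* By Claim 2.1(3), each round has at most one candidate. Let $r$ be the smallest round in which some $p$ wins. Every other participant of round $r$ that completes line 5 goes to line 9. The list it obtains there shares a value with the list obtained by $p$ on line 7, so it contains *shut*. Thus nobody else wins in round $r$, and nobody enters round $r+1$. ∎

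**Lemma A.2.** *In every finite or infinite execution in which someone returns, some participant starts before the first return and never returns LOSE.*

*Proof.* The first participant to complete line 1 is admitted, by Claim 2.1(2). Suppose that all admitted participants return LOSE, and let $r$ be the largest round entered.

If round $r$ has a candidate, that candidate does not win, so it reaches line 10. If there is no candidate, nobody writes *shut* to $\mathit{Gate}_r$, so every participant of the round reaches line 10. In both cases $\mathrm{TreePill}_r$ has a caller, and all its callers return. By Claim 3.5, one of them enters round $r+1$, a contradiction. ∎

**Lemma A.3.** *LeaderElect is linearizable.*

*Proof.* Assume that some operation has returned, as otherwise there is nothing to prove. If there is a winner, it is admitted, so it started before the first return. If there is none, Lemma A.2 gives a pending operation that started before the first return, and we assign it WIN.

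Put this operation first, followed by the losing operations in the order of their returns. Omit all other pending operations. By Lemma A.1, this includes every completed operation, and it respects the order of non-overlapping operations. ∎

**Lemma A.4.** *Conditioned on any history in which nobody has entered round 1, the probability that someone enters round $r+1$ is at most $(1-\rho)^{r-1}$, for all $r\ge1$.*

*Proof.* Let $E_r$ be the event that at least two participants enter round $r$. A participant that completes its claims on $\mathit{First}_r$ and $\mathit{Gate}_r$ before anyone else enters the round wins on line 7. Hence nobody calls $\mathrm{TreePill}_r$ before a second participant enters round $r$. In particular, nobody enters round $r+1$ unless $E_r$ occurs.

Condition on any history that ends when the second participant enters round $r$. The instance $\mathrm{TreePill}_r$ is still untouched. The scheduler and the rest of the algorithm together form an adversary for this instance, since they do not see its future coins. By Lemma 3.6, it has two or more survivors with probability at most $1-\rho$. Thus $\Pr[E_{r+1}]\le(1-\rho)\Pr[E_r]$, which gives $\Pr[E_r]\le(1-\rho)^{r-1}$. ∎

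**Corollary A.5.** *There is a constant $\theta>0$, depending only on $d$, with the following property. Conditioned on any history ending with an invocation of LeaderElect, the number $Q$ of calls made by that operation satisfies $\mathbb E[e^{\theta Q}]\le2$.*

*Proof.* If someone has already entered round 1, a propagate on *Door* is complete, and $Q\le2$. Otherwise Lemma A.4 applies. The doorway takes two calls and each round takes at most $5d+2$, so $Q$ has an exponential tail that depends only on $d$. The bound follows for small enough $\theta$. ∎

*Proof of Theorem 3.7.* Linearizability is Lemma A.3. If nobody enters round $r+1$, every participant makes at most $2+(5d+2)r$ calls. Lemma A.4 then gives part 1. All calls of non-faulty processors complete, so it also gives termination with probability 1.

By Corollary A.5, each invocation costs $O(n)$ messages in conditional expectation. Summing over invocations gives part 2.

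For part 3, write identifiers in base $|\Sigma|=\lceil n^{c/d}\rceil$. A message contains at most one identifier, letter or vector indexed by $\Sigma$, together with a variable name and a tag. If it belongs to an operation's $j$th call, its length is

$$O(|\Sigma|\log n+\log j)=O(n^\varepsilon+\log j).$$

An operation with $Q$ calls thus costs $O(n^{1+\varepsilon}Q^2)$ bits. By Corollary A.5, $\mathbb E[Q^2]=O(1)$, and summing over invocations completes the proof. ∎

### A.2 Renaming Analysis

Set $\Delta=168$ and $\delta=e^{-6\Delta}/4$. Let $x_0=K\ln n\ge6$, where $K$ is a sufficiently large constant. For an integer $x\in[x_0,n]$, an *$x$-pick* is a pick made at a level in $(7x/8,\,2x]$.

By Claim 4.2(1), an $x$-pick hits any given name with conditional probability at most $3/x$. We write $\beta=1-3/x$, and note that $\beta^{\Delta x}\ge e^{-6\Delta}$. Define the band of names

$$I_x=\{n-x+1,\dots,n-\lfloor x/2\rfloor\}.$$

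An execution or history is *regular* if the following hold for every integer $x\in[x_0,n]$.

- (i) It contains at most $\Delta x$ $x$-picks.
- (ii) Whenever the level exceeds $7x/8$, at least $\delta x$ names of $I_x$ have not been picked.

**Lemma A.6.** *The execution is regular with probability at least $1-n^{-5}$.*

*Proof.* Fix $x$. The seven intervals $(7y/8,y]$ with $y=2x(7/8)^i$ and $0\le i\le6$ cover $(7x/8,2x]$. Applying Lemma 4.3 to each with $z=24x$ shows that (i) fails with probability at most $7e^{-6x}$.

By Claim 4.2(2), picks at levels above $2x$ miss $I_x$. Let $U_i$ be the number of names in $I_x$ missed by the first $i$ $x$-picks, or by all of them if there are fewer than $i$. Given the history before the next $x$-pick, the expectation of $U_{i+1}$ is at least $\beta U_i$. So $Z_i=\beta^{-i}U_i$ is a submartingale with $Z_0\ge x/2$. For $i<\Delta x$,

$$|Z_{i+1}-Z_i|\le\beta^{-i-1}(1+3U_i/x)\le4e^{6\Delta}.$$

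By Azuma's inequality, $Z_{\Delta x}\ge x/4$ except with probability $e^{-\Omega(x)}$. In that case $U_{\Delta x}\ge\delta x$, which together with (i) implies (ii). A union bound over $x\ge K\ln n$ proves the lemma. ∎

**Lemma A.7.** *There is an integer $J=O(\log n)$ such that, with probability at least $1-2n^{-5}$, no processor starts more than $J$ iterations.*

*Proof.* Fix a processor $p$. Call an iteration of $p$ *wasted* if it starts at a level $x\ge x_0$, and its election returns LOSE while the level still exceeds $7x/8$ and the history is still regular. Iterations that never start count as not wasted.

We first show that each iteration is not wasted with conditional probability at least $\eta=\delta e^{-6\Delta}$. An iteration without a pick is not wasted, so condition on the history just before the pick. We may assume that $x\ge x_0$, that the level exceeds $7x/8$, and that the history is regular, since otherwise the iteration cannot be wasted.

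By (ii) and Claim 4.2, $W$ has at most $x$ names, of which at least $\delta x$ have never been picked. So $p$ picks such a name $u$ with probability at least $\delta$. Given this, the next $\Delta x$ $x$-picks, or all of them if there are fewer, miss $u$ with probability at least $\beta^{\Delta x}\ge e^{-6\Delta}$.

Suppose both events occur, and the election of $p$ returns in a regular history at a level above $7x/8$. All picks since that of $p$ were $x$-picks, and by (i) there were at most $\Delta x$ of them. Hence $p$ is the only participant so far in the election for $u$. By Lemma A.2 applied to this history, $p$ does not lose. This proves the bound $\eta$.

Whether an iteration is wasted is determined before the next one starts. The number of iterations among the first $J$ that are not wasted therefore stochastically dominates a binomial variable with parameters $J$ and $\eta$.

Now suppose that the execution is regular and $p$ starts more than $J$ iterations. The first $J$ all end in LOSE, and those that are not wasted are of two kinds.

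- The iteration starts at a level below $x_0$. Such iterations pick distinct names, all of which were live when the level first fell below $x_0$. There are at most $x_0$ of them.
- The level falls from some $x\ge x_0$ to at most $7x/8$ during the iteration. There are at most $1+\log_{8/7}n$ of these.

By a Chernoff bound, if $J$ is a large enough multiple of $\ln n$, the binomial variable is at most $x_0+1+\log_{8/7}n$ with probability at most $n^{-6}$. A union bound over $p$, together with Lemma A.6, finishes the proof. ∎

*Proof of the time bound in Theorem 4.4.* Let $Q_{p,i}$ be the number of calls that $p$ makes inside the election of its $i$th iteration, or 0 if there is no such election. Each iteration makes at most three other calls.

The value $Q_{p,i}$ is determined before the next election of $p$ is invoked. Applying Corollary A.5 repeatedly gives

$$\mathbb E\exp\Big(\theta\sum_{i\le J}Q_{p,i}\Big)\le2^J .$$

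By Markov's inequality, the sum exceeds $(J\ln2+6\ln n)/\theta$ with probability at most $n^{-6}$. Combining this with Lemma A.7, every processor makes $O(\log n)$ calls outside an event $F$ of probability at most $3n^{-5}$.

It remains to bound the contribution of $F$. Each processor starts at most $n$ iterations, so the total number of calls is at most $V=\sum_p\sum_{i\le n}(Q_{p,i}+3)$. Each term has bounded second moment by Corollary A.5, so $\mathbb E[V^2]=O(n^4)$. By Cauchy–Schwarz,

$$\mathbb E[V\mathbf 1_F]\le\sqrt{\mathbb E[V^2]\Pr[F]}=O(1).$$

The largest number of calls made by any processor therefore has expectation $O(\log n)$. ∎
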